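\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\NT}{{\rm NT}}
\newcommand{\AT}{{\rm AT}}
\newcommand{\CO}{{\rm CO}}
\newcommand{\LB}{{\rm LB}}
\newcommand{\UB}{{\rm UB}}
\newcommand{\CI}{{\rm CI}}
\newcommand{\PK}{{\rm PK}}
\newcommand{\E}{{\rm E}}
\newcommand{\rk}{{\rm rk}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Risk}{\mathcal{R}}

\begin{document}

\title{Sharp Bounds on Network Effects in Cluster Randomized Trials and the Number of Clusters Needed to Estimate Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cluster randomized trials with noncompliance and interference, the effects among never-takers, always-takers, and compliers can generally only be bounded. The bounds of Park and Kang use a few summaries of compliance classifiers, and their consistency theorem requires bounded cluster sizes. We study the bounds that are sharp given the whole within-cluster distribution in each arm. They are never wider than the classifier-based bounds, and they can be a single point when the latter are $[0,1]$. We give estimators and finite-sample, randomization-based confidence intervals that allow clusters to grow. For binary outcomes and clusters of size $n$ split evenly into $K$ covariate classes, we find the minimax rate up to a factor $\log n$. Consistent estimation takes $n^{9K-3+o(1)}$ clusters for the two spillover effects and $n^{9K-7+o(1)}$ clusters for the complier effect. When all members of a cluster are distinguishable, uniformly consistent estimation from $J$ clusters is possible if and only if $\limsup n/\log J\le 1/\log 64$.

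\noindent{\it Keywords:} Interference, Minimax Rates, Noncompliance, Optimal Transport, Partial Identification
\end{abstract}

\section{Introduction}

\subsection{Motivation: Household Trials and Bounds on Network Effects}

A cluster randomized trial (CRT) against an infectious disease offers an intervention to whole households or villages, and each member decides whether to use it. In the Hong Kong trial of Cowling et al.\ (2009), for example, many people who were given face masks did not wear them. They may still have been protected by relatives who did. Kang and Keele (2018) showed that a CRT does not point-identify such network effects without further assumptions.

Park and Kang (2023) bounded these effects by combining classifiers of compliance type with a linear program (LP). Their Theorem 4.1 states that the bounds are sharp given certain totals computed from the classifiers. Their Theorem 4.2 states that the bounds can be estimated consistently. They note three limitations: the bounds need not be the shortest given the covariates, the consistency theorem needs bounded cluster sizes, and uniformly valid confidence sets are left open. This paper addresses the three together. It also shows how quickly clusters may grow before the shortest bounds can no longer be estimated by any method.

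\subsection{Our Contributions and Prior Work}

We keep the causal assumptions and the finite population framework of Park and Kang. Theorem \ref{thm:sharp} gives the bounds that use which receipts and outcomes occur together in a cluster. Theorem \ref{thm:ci} gives confidence intervals with finite-sample coverage. For discrete outcomes they approach the new bounds at an explicit rate. For fixed classifiers, any bounded outcome, and any cluster size, they also lie within $O(J^{-1/2})$ of the classifier-based bounds. Our main results, Theorems \ref{thm:rate} and \ref{thm:64}, show that the dependence on cluster size is optimal in its exponents.

Grilli and Mealli (2008) and Long and Hudgens (2013) sharpened bounds on principal effects with discrete covariates. The strongest general methods are now those of Ji, Lei, and Spector (2023), Ben-Michael (2025), and Semenova, Khandamiryan, and Korobka (2026), which use optimal transport or conditional LPs under independent sampling. Applied to individuals, these methods miss the information studied here; see Section \ref{sec:overview}. Applied to whole clusters, they lead to the kind of program in Theorem \ref{thm:sharp}, and we regard that theorem as an instance of their approach. Projecting a confidence region through such a program is also standard. To our knowledge, no earlier result determines the sensitivity of this program or the number of clusters needed to estimate its value. Acerenza et al.\ (2025) give sharp bounds for within-household encouragement designs, and Bhandari, Li, and Daniels (2026) obtain point identification in CRTs from cross-world assumptions.

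Transport under an order constraint is studied by Nutz and Wang (2022), and chain covers are used in transport problems by Luo and Yang (2026). Our lower bounds use the moment-matching priors of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Such priors were applied to the $L_1$ distance by Jiao, Han, and Weissman (2018) and to distributions on partial orders by Aliakbarpour et al.\ (2019). The new ingredients are the stability bound in Lemma \ref{lem:stab} and the constructions in Lemmas \ref{lem:lower}--\ref{lem:labelled}, which turn an undetectable change in the data into a large change in the effect.

\section{Setup}

\subsection{Review: Notation}

There are $J$ clusters and $N$ individuals. Cluster $j$ has $n_j$ members, and $n=\max_j n_j$. If cluster $j$ is assigned to arm $z\in\{0,1\}$, its member $i$ has receipt $D_{ji}^{(z)}\in\{0,1\}$ and outcome $Y_{ji}^{\langle z\rangle}\in\Y$, where $\Y$ is known and $\{0,1\}\subset\Y\subset[0,1]$. These quantities are fixed, and only the assignment is random. We call a pair $(d,y)$ of receipt and outcome a \emph{state}, and we write binary states as $00,01,10,11$.

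Each individual has a \emph{label} in $\{1,\ldots,K\}$ computed from pre-treatment information. It may be the output of classifiers, a stratum, or the full covariate vector. The \emph{composition} of a cluster is its number of members of each label. We consider only compositions that occur in the trial.

\subsection{Review: Assumptions on Noncompliance and Interference}

We use the six assumptions of Park and Kang throughout.
\begin{itemize}
\item[(A1)] There is no interference between clusters.
\item[(A2)] A simple random sample of $m$ clusters is treated. We write $m_*=\min(m,J-m)$.
\item[(A3)] $\sum_{ji}\{D_{ji}^{(1)}-D_{ji}^{(0)}\}\ne0$.
\item[(A4)] Assignment affects outcomes only through the cluster's vector of receipts.
\item[(A5)] $D_{ji}^{(0)}\le D_{ji}^{(1)}$ for everyone.
\item[(A6)] $0\le Y_{ji}^{\langle0\rangle}\le Y_{ji}^{\langle1\rangle}\le1$ for everyone.
\end{itemize}

\subsection{Causal Estimands of Interest and Problem Statement}\label{sec:estimand}

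The indicators of being a never-taker, an always-taker, and a complier are $\NT_{ji}=1-D_{ji}^{(1)}$, $\AT_{ji}=D_{ji}^{(0)}$, and $\CO_{ji}=D_{ji}^{(1)}-D_{ji}^{(0)}$. For a type $t$ with $N_t=\sum_{ji}t_{ji}>0$, let
\[
\tau_t=\frac1{N_t}\sum_{ji}\big\{Y_{ji}^{\langle1\rangle}-Y_{ji}^{\langle0\rangle}\big\}t_{ji},\qquad p_t=\frac{N_t}{nJ}.
\]
Under (A4), $\tau_\NT$ and $\tau_\AT$ are spillover effects.

Given one classifier per type, the LP of Park and Kang has 18 unknowns. They are the outcome totals, in each arm, over the true positives, false positives, and false negatives of each classifier. Each unknown is nonnegative, nondecreasing in $z$, and at most the number of individuals it sums over. The unknowns must reproduce the outcome totals of the population and of each predicted type in both arms, of never-takers under treatment, and of always-takers under control. The numerator of $\tau_t$ is linear in the unknowns. We write $[\LB_t^\PK,\UB_t^\PK]$ for the resulting bounds. Our goal is to replace these totals by the full distribution of each arm and to find the statistical cost of doing so.

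\section{Analyzing Network Effects with Whole-Cluster Data}

\subsection{Overview}\label{sec:overview}

Consider clusters of three members, labelled as a predicted never-taker, complier, and always-taker, in that order. Each population below has equally many clusters of two kinds. Arrows lead from control states to treated states.
\[
\begin{array}{lll}
\text{Population 1:}&(00,01,10)\to(01,11,10),&(01,00,11)\to(11,01,11);\\
\text{Population 2:}&(00,01,10)\to(11,01,10),&(01,00,11)\to(01,11,11).
\end{array}
\]
The pair $(\tau_\NT,\tau_\CO)$ is $(1,0)$ in the first and $(0,1)$ in the second. In each arm, the two populations have the same distribution of an individual's label and state. Every valid bound built on that distribution, including that of Park and Kang, therefore contains $[0,1]$ for both effects.

Whole clusters resolve the ambiguity. In Population 1, the second control vector cannot be paired with the first treated vector, because the outcome of the third member would fall. The pairing is forced, and both effects are point-identified.

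\subsection{Bounds with a Transportation Program}

The \emph{table} of a cluster in one arm counts its members by label and state. Let $\mu_z$ be the empirical distribution of the $J$ tables under arm $z$. If no two members of a cluster share a label, the table is the complete vector of receipts and outcomes.

A \emph{configuration} $\omega$ lists the label and both states of each member of a cluster. It is \emph{monotone} if no member's receipt or outcome falls from control to treatment. It is \emph{admissible} if, in addition, it contains a complier or no member changes state. Write $a\le b$ if some monotone configuration has control table $a$ and treated table $b$, and $a\preceq b$ if some admissible one does. Thus $a\preceq b$ means that either $a=b$, or $a\le b$ and $b$ has more members with $d=1$. Both relations are partial orders.

Let $h_t(\omega)$ be the number of members of type $t$. Let the \emph{gain} $g_t(\omega)$ be the sum of their outcome differences. For a finitely supported distribution $\pi$ on admissible configurations, let $\pi_0,\pi_1$ be the distributions of its two tables, and put $\tau_t(\pi)=\E_\pi g_t/\E_\pi h_t$, with $0/0=0$. Define
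\begin{equation}\label{eq:LP}
\LB_t=\min\{\tau_t(\pi):\pi_0=\mu_0,\ \pi_1=\mu_1\},\qquad
\UB_t=\max\{\tau_t(\pi):\pi_0=\mu_0,\ \pi_1=\mu_1\}.
\end{equation}
The margins determine $\E_\pi h_t$, so these are transportation problems.

\begin{theorem}\label{thm:sharp}
Suppose (A1)--(A6) hold. Then $\tau_t\in[\LB_t,\UB_t]$. Each endpoint is the value of $\tau_t$ in a population that satisfies the assumptions and has the same clusters, labels, and $(\mu_0,\mu_1)$. If the labels determine the outputs of the classifiers, then $[\LB_t,\UB_t]\subset[\LB_t^\PK,\UB_t^\PK]$.
\end{theorem}

\subsection{Estimators and Confidence Intervals}

Suppose first that $\Y$ is finite. For each composition, choose a label with the most members. Group together the tables that differ only in how members of this label are split between states $00$ and $10$. Each group is a chain for $\preceq$. Let $W$ be the total number of chains, and let $S$ be the largest number of tables with a common composition. Define
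\[
\Delta(\mu,\mu')=\sum_{\text{chains }\mathcal C}\ \max_{a\in\mathcal C}\big|(\mu-\mu')\{b\in\mathcal C:a\preceq b\}\big|.
\]
For any $\Y$, let $M(a)\in\mathbb R^{4K}$ contain the totals of $dy$, $d(1-y)$, $(1-d)y$, and $(1-d)(1-y)$ within each label, divided by $n$. Put $\Delta'(\mu,\mu')=\|\E_\mu M-\E_{\mu'}M\|_1$.

Let $\widehat\mu_z$ be the empirical distribution of the tables observed in arm $z$. For finite $\Y$, choose $\widehat\pi$ to minimize $\max_z\Delta(\pi_z,\widehat\mu_z)$. Our estimators $\widehat\LB_t$ and $\widehat\UB_t$ solve \eqref{eq:LP} with the margins of $\widehat\pi$.

To allow fitted classifiers, let $\mathcal G$ be a finite collection of labelings fixed before randomization. For example, linear threshold rules in $p$ covariates give $\log|\mathcal G|=O(p\log N)$. Set
\[
r(v)=\frac{4\sqrt v+\sqrt{2\log(4|\mathcal G|/\alpha)}}{\sqrt{m_*}}.
\]
For each labeling, let $\CI_t$ be the smallest closed interval that contains $\tau_t(\pi)$ for every $\pi$ with
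\begin{equation}\label{eq:region}
\Delta(\pi_z,\widehat\mu_z)\le r(W),\qquad\Delta'(\pi_z,\widehat\mu_z)\le r(K),\qquad z=0,1.
\end{equation}
We drop the first constraint if $\Y$ is infinite, and we report $[0,1]$ if no $\pi$ qualifies.

\subsection{Theoretical Properties}

Let $\Omega_t(\delta)=12\delta+B_t(\delta)/n$, where $B_t(\delta)$ is the smallest applicable quantity among
\begin{equation}\label{eq:B}
\begin{array}{ll}
4S\delta&\text{always},\\
6K(S\delta)^{1/3}&\text{if $t=\CO$ and $\Y=\{0,1\}$},\\
\min_{s\ge0}\{s+4n2^{-s}S\delta\}&\text{if no two members of a cluster share a label}.
\end{array}
\end{equation}

\begin{theorem}\label{thm:ci}
Suppose (A1)--(A6) hold. With probability at least $1-\alpha$, the following hold simultaneously for all labelings in $\mathcal G$ and all types with $N_t>0$.
\begin{itemize}
\item[(a)] $\CI_t$ contains $[\LB_t,\UB_t]$.
\item[(b)] If $\Y$ is finite, then $\CI_t\subset[\LB_t-e,\UB_t+e]$ with $e=\Omega_t(2r(W))/p_t$.
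\item[(c)] If the labels determine the outputs of the classifiers, then $\CI_t\subset[\LB_t^\PK-e',\UB_t^\PK+e']$ with $e'=Cr(K)/p_t$ for an absolute constant $C$.
\end{itemize}
Moreover, for a fixed labeling and finite $\Y$,
\begin{equation}\label{eq:risk}
\E\max\big\{|\widehat\LB_t-\LB_t|,\ |\widehat\UB_t-\UB_t|\big\}\le\Omega_t\big(16\sqrt{W/m_*}\big)/p_t.
\end{equation}
\end{theorem}

The labeling in (a)--(c) may be selected from $\mathcal G$ by any algorithm, and the fitted classifiers need not converge. The error in (c) does not involve $S$ or $W$, so the interval remains competitive with the classifier-based bounds when clusters are too large for (b) to help.

\section{Analyzing the Role of Cluster Size}

Let $\mathcal P$ consist of the populations that satisfy the assumptions, have $n/K$ members of each label in every cluster, and have $p_t\ge1/10$ for all three types. Labels are the only covariates, and $J/4\le m\le3J/4$. Let $\Risk_t$ be the infimum, over all estimators, of the supremum over $\mathcal P$ of the left side of \eqref{eq:risk}. Put $\gamma_\NT=\gamma_\AT=9K-3$, $\gamma_\CO=9K-7$, and
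\[
\rho_\NT=\rho_\AT=\min\bigg\{1,\Big(\frac{n^{9K-3}}J\Big)^{1/2}\bigg\},\qquad
\rho_\CO=\min\bigg\{\rho_\NT,\Big(\frac{n^{9K-7}}J\Big)^{1/6}\bigg\}.
\]

\begin{theorem}\label{thm:rate}
Let $\Y=\{0,1\}$ and fix $K\ge1$. There are $c,C>0$, depending only on $K$, such that the following hold for every type $t$ whenever $n,J\ge C$.
\begin{itemize}
\item[(a)] $c\rho_t/\log n\le\Risk_t\le C\rho_t$, and $(\widehat\LB_t,\widehat\UB_t)$ attains the upper bound.
\item[(b)] If $\epsilon>0$ and $J\le n^{\gamma_t-\epsilon}$, then $\Risk_t$ is at least a positive constant depending only on $K$ and $\epsilon$.
\item[(c)] Suppose an interval covers $\tau_t$ with probability at least $0.7$ throughout $\mathcal P$. Then, in some population in $\mathcal P$, its upper end is at least $\UB_t+c\rho_t/\log n$ with probability at least $1/2$.
\end{itemize}
\end{theorem}

Without covariates, the spillover bounds thus need about $n^6$ clusters in the worst case, while the complier bounds need about $n^2$. The exponent $9K-3$ has two sources. The sampling error in $\Delta$ is of order $\sqrt{W/J}$, with $W\asymp n^{3K-1}$, and the program can amplify this error by a further factor of order $W$. For a fixed labeling and level, the excess length in Theorem \ref{thm:ci}(b) is $O(\rho_t)$, so part (c) shows that $\CI_t$ is also optimal up to $\log n$.

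\begin{theorem}\label{thm:64}
Let $K=n$, so that all members of a cluster are distinguishable. Let $t$ be any type.
\begin{itemize}
\item[(a)] Let $\Y=\{0,1\}$ and $n=n(J)$. Then $\Risk_t\to0$ as $J\to\infty$ if and only if
\[
\limsup_{J\to\infty}\frac n{\log J}\le\frac1{\log64}.
\]
In that case $(\widehat\LB_t,\widehat\UB_t)$ is uniformly consistent.
\item[(b)] Let $\Y=[0,1]$ and $n\ge6$. Then $\Risk_t\ge c$ for all $J\ge C$, where $c,C>0$ are absolute constants.
\end{itemize}
\end{theorem}

Part (b) shows that Theorem \ref{thm:ci}(b) has no analogue for unrestricted continuous outcomes, even with bounded clusters.

\section{Conclusion}

Whole-cluster data can shorten the bounds on network effects without new causal assumptions, and Theorems \ref{thm:rate} and \ref{thm:64} give the number of clusters that this requires. Some gaps remain. We do not remove the factor $\log n$ in Theorem \ref{thm:rate}, and our matching lower bounds concern clusters with a common composition. The radii in \eqref{eq:region} are also conservative for a trial as small as the Hong Kong study.

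In practice, the results favor coarse labels, since each added label multiplies the worst-case number of clusters by about $n^9$. In village-sized clusters, no method can be uniformly close to the sharp bounds with a realistic number of clusters. A relaxation such as that of Park and Kang is then a sensible target, and Theorem \ref{thm:ci}(c) provides it with valid inference.

\section*{Supplementary Material}

Section \ref{app:lemmas} states the lemmas, Section \ref{app:thms} derives the theorems from them, and Section \ref{app:proofs} proves the lemmas. Constants $c,C>0$ may change from line to line. They may depend on $K$ when $K$ is fixed.

\appendix

\section{Useful Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:conc}
Fix a labeling and an arm $z$. Then $\E\Delta(\widehat\mu_z,\mu_z)\le4\sqrt{W/m_*}$ and, for $x>0$,
\[
P\big\{\Delta(\widehat\mu_z,\mu_z)>4\sqrt{W/m_*}+x\big\}\le e^{-m_*x^2/2}.
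\]
The same holds with $(\Delta',K)$ in place of $(\Delta,W)$.
\end{lemma}

\begin{lemma}\label{lem:stab}
Let $\Y$ be finite. Let $\pi,\widetilde\pi$ be distributions on admissible configurations with $\Delta(\pi_z,\widetilde\pi_z)\le\delta$ for $z=0,1$. For each $t$, there is such a distribution $\pi'$ with the margins of $\widetilde\pi$ and
\[
|\E_\pi g_t-\E_{\pi'}g_t|+|\E_\pi h_t-\E_{\pi'}h_t|\le n\Omega_t(\delta).
\]
\end{lemma}

For $a\preceq b$, let $G_t(a,b)$ be the largest gain of an admissible configuration with these tables.

\begin{definition}
A \emph{ladder} of length $L$ is a sequence of pairs of tables $(a_i,b_i)$, $1\le i\le L$, with
\begin{equation}\label{eq:ladder}
a_i\preceq b_i,\qquad a_i\preceq b_{i+1}\ \ (i<L),\qquad a_i\not\preceq b_{i'}\ \ (i'<i).
\end{equation}
We call $(a_i,b_i)$ a \emph{rung} and $(a_i,b_{i+1})$ a \emph{link}. The \emph{surplus} is
\[
\Gamma=\sum_{i<L}G_t(a_i,b_{i+1})-\sum_{i\le L}G_t(a_i,b_i).
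\]
A \emph{reservoir} of size $V$ is a set of $2V$ tables that are incomparable under $\preceq$ with each other and with all ladder tables. We require every ladder and reservoir table to have the composition used in $\mathcal P$, a member in state $00$, and a member in state $11$.
\end{definition}

\begin{lemma}\label{lem:lower}
There is an absolute constant $c_0>0$ with the following property. Suppose there are a ladder with $\Gamma\ge4n$ and a reservoir of size $V$. Suppose that, for some even $k\ge2$,
\[
0<\delta\le c_0\min\bigg\{\frac1L,\ \frac1k,\ \frac{V^{1/2-1/k}}{k\sqrt J}\bigg\},\qquad
\Lambda:=\frac{\delta\Gamma}{4n}\ge\frac{260}{\sqrt J}.
\]
Then $\Risk_t\ge\Lambda/5$. Also, the conclusion of Theorem \ref{thm:rate}(c) holds with $\Lambda$ in place of $c\rho_t/\log n$.
\end{lemma}

\begin{lemma}\label{lem:fixedK}
Let $\Y=\{0,1\}$, fix $K$, and let $n\ge C$. The following ladders exist, each with $\Gamma\ge4n$ and a reservoir of size $V\asymp n^{3K-1}$.
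\begin{itemize}
\item[(a)] For $t=\NT$, a ladder with $L\ge cn^{3K-1}$ and $\Gamma\ge cnL$.
\item[(b)] For $t=\CO$ and each integer $s\in[C,cn]$, a ladder with $L\ge cn^{3K}/s^3$ and $\Gamma\ge sL/3$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:labelled}
Let $K=n$ and $t\in\{\NT,\CO\}$.
\begin{itemize}
\item[(a)] If $\Y=\{0,1\}$, $0<\epsilon<1/2$, and $n$ is large, there are a ladder with $L\ge c4^{(1-\epsilon)n}/n^2$ and $\Gamma\ge\epsilon nL/3$, and a reservoir with $c4^n/n\le V\le4^n$.
\item[(b)] If $\Y=[0,1]$ and $n\ge6$, there is a ladder with $L=48$ and $\Gamma\ge4n$ that has reservoirs of every size.
\end{itemize}
\end{lemma}

\section{Proof of Theorems in the Main Paper}\label{app:thms}

We use the following inequality several times. If $g=\tau h$ with $\tau\in[0,1]$, and $h'>0$, then
\begin{equation}\label{eq:ratio}
|g'/h'-\tau|\le(|g'-g|+|h'-h|)/h'.
\end{equation}

\subsection{Proof of Theorem \ref{thm:sharp}}

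The empirical distribution $\pi^*$ of the true configurations is feasible in \eqref{eq:LP}, by (A4)--(A6), and $\tau_t(\pi^*)=\tau_t$.

Let $a_j,b_j$ be the tables of cluster $j$. Splitting mass equally among clusters with equal tables turns any feasible coupling into $1/J$ times a doubly stochastic matrix supported on $\{(j,j'):a_j\preceq b_{j'}\}$. By Birkhoff's theorem, each endpoint is attained by a permutation $\sigma$ and one admissible configuration for each pair $(a_j,b_{\sigma(j)})$. Comparable tables have the same composition, so we may give that configuration to cluster $j$. This prescribes its outcomes at two receipt vectors. If the vectors coincide, admissibility makes the prescriptions agree. Define the outcomes at other receipt vectors arbitrarily. The new population satisfies (A1) and (A4)--(A6), and (A3) depends only on the margins.

By the formulas for $t_{ji}$ in Section \ref{sec:estimand}, every input to the LP of Park and Kang is $nJ$ times a linear function of $(\E_{\mu_0}M,\E_{\mu_1}M)$, with coefficients bounded by an absolute constant. The populations just constructed therefore have the true inputs. Their outcome totals are feasible for that LP, which gives the inclusion. \qed

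\subsection{Proof of Theorem \ref{thm:ci}}

By Lemma \ref{lem:conc} and a union bound over at most $4|\mathcal G|$ events, $\pi^*$ satisfies \eqref{eq:region} for all labelings with probability at least $1-\alpha$. Work on this event. Every $\pi$ with margins $\mu_0,\mu_1$ satisfies \eqref{eq:region}, which proves (a).

Let $\pi$ satisfy \eqref{eq:region}. For finite $\Y$, we have $\Delta(\pi_z,\mu_z)\le2r(W)$. Apply Lemma \ref{lem:stab} with $\widetilde\pi=\pi^*$, and then \eqref{eq:ratio} with $h'=\E_{\pi^*}h_t=np_t$. This proves (b).

For (c), divide the LP of Park and Kang by $nJ$. The expected totals under $\pi$, divided by $n$, satisfy its constraints with the inputs computed from $\pi$. These inputs are within $Cr(K)$ of the true ones, since $\Delta'(\pi_z,\mu_z)\le2r(K)$. Hoffman's (1952) theorem bounds the distance from $x$ to a nonempty polyhedron $\{x':Ax'\le\beta\}$ by $C_A\|(Ax-\beta)_+\|$, where $C_A$ depends only on $A$. Here $A$ is one fixed matrix. So a feasible point of the true LP lies within $Cr(K)$ of these totals, and \eqref{eq:ratio} proves (c).

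Finally, $\max_z\Delta(\widehat\pi_z,\mu_z)\le\delta:=2\sum_z\Delta(\widehat\mu_z,\mu_z)$ by the definition of $\widehat\pi$. Apply Lemma \ref{lem:stab} in both directions, and use \eqref{eq:ratio} with $h'=np_t$ each time. Both endpoint errors are at most $\Omega_t(\delta)/p_t$. Since $\Omega_t$ is concave and nondecreasing, Jensen's inequality and Lemma \ref{lem:conc} give \eqref{eq:risk}. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Let $\psi_t(\delta)=\min\{1,n^{3K-1}\delta\}$ for $t\ne\CO$, and let $\psi_\CO(\delta)=\min\{1,n^{3K-1}\delta,n^{K-1}\delta^{1/3}\}$. Then $\rho_t=\psi_t(\sqrt{n^{3K-1}/J})$. Also $\psi_t(1)=1$ and $\psi_t(\lambda\delta)\ge\lambda\psi_t(\delta)$ for $0\le\lambda\le1$.

With $\nu=n/K$, counting tables gives $S=\binom{\nu+3}3^K\asymp n^{3K}$ and $W=3S/(\nu+3)\asymp n^{3K-1}$. Hence $\min\{1,\Omega_t(\delta)\}\le C\psi_t(\delta)$, and \eqref{eq:risk} gives the upper bound.

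Exchanging the arms and replacing each state $(d,y)$ by $(1-d,1-y)$ preserves $\mathcal P$ and exchanges $\tau_\NT$ with $\tau_\AT$. So it suffices, here and in the next proof, to prove lower bounds for $\NT$ and $\CO$. With $V$ from Lemma \ref{lem:fixedK}, put
\[
\delta_*=\max_{k\text{ even}}\frac{c_0}k\min\bigg\{1,\frac{V^{1/2-1/k}}{\sqrt J}\bigg\},\qquad\delta=\min\{\delta_*,c_0/L\}.
\]
For $\NT$, Lemma \ref{lem:fixedK}(a) gives $\Lambda\ge c\psi_\NT(\delta_*)$. For $\CO$, Lemma \ref{lem:fixedK}(b) gives
\[
\Lambda\ge c\,\frac sn\min\big\{1,n^{3K}\delta_*/s^3\big\}.
\]
Take the allowed $s$ nearest to $n^K\delta_*^{1/3}$. According as this number is below, within, or above the allowed range, the right side is at least $cn^{3K-1}\delta_*$, $cn^{K-1}\delta_*^{1/3}$, or $c$. Thus $\Lambda\ge c\psi_t(\delta_*)$ in all cases.

Taking $k=4$ shows that $\Lambda\sqrt J\ge c\delta_*\sqrt J\ge c\min(\sqrt J,V^{1/4})$. So Lemma \ref{lem:lower} applies when $n,J\ge C$. Taking $k=2\lceil\log V\rceil$ gives $\psi_t(\delta_*)\ge c\rho_t/\log n$, which proves (a) and (c).

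For (b), fix an even $k\ge2(3K-1)/\epsilon$. Then $\delta_*\ge c_\epsilon n^{(3K-1-\gamma_t)/2}$, and $\psi_t(n^{(3K-1-\gamma_t)/2})=1$. \qed

\subsection{Proof of Theorem \ref{thm:64}}

(a) Here $W\le S=4^n$. By \eqref{eq:risk} and the third line of \eqref{eq:B} with $s=\epsilon n$, the risk of our estimator is at most
\[
C\big\{\epsilon+2^{(3-\epsilon)n}/\sqrt J\big\}\qquad(0<\epsilon<1).
\]
If $\limsup n/\log J\le1/\log64$, the second term is at most $J^{-\epsilon/6+o(1)}$. Since $\epsilon$ is arbitrary, the risk tends to zero.

Otherwise, $J\le64^{(1-\epsilon)n}$ along a subsequence, for some $\epsilon\in(0,1/2)$. Use Lemma \ref{lem:labelled}(a) and $k=2n$. Then $V^{1/k}\le2$ and
\[
\frac{LV^{1/2-1/k}}{k\sqrt J}\ge\frac{c\,4^{(1-\epsilon)n}2^n}{n^4\,8^{(1-\epsilon)n}}=\frac{c\,2^{\epsilon n}}{n^4}\to\infty.
\]
So Lemma \ref{lem:lower} eventually applies with $\delta=c_0/L$, and it gives $\Risk_t\ge c_0\epsilon/60$.

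(b) Apply Lemmas \ref{lem:labelled}(b) and \ref{lem:lower} with $k=4$, $V=J^2$, and $\delta=c_0/48$. \qed

\section{Proof of Lemmas in the Supplementary Material}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:conc}}

First sample $m'\ge m_*$ tables with replacement. After symmetrization, the sums over the upper segments of a chain $\mathcal C$ are partial sums of a simple random walk. By Doob's $L^2$ inequality, the chain contributes at most $4\sqrt{\mu_z(\mathcal C)/m'}$ to $\E\Delta$. Cauchy--Schwarz gives $\E\Delta\le4\sqrt{W/m'}$. The entries of $M$ are nonnegative and sum to at most one, so $\E\Delta'\le\sum_l\sqrt{\E M_l/m'}\le2\sqrt{K/m'}$.

Changing one draw changes either distance by at most $2/m'$. The bounded differences inequality gives $\E e^{\lambda(\Delta-\E\Delta)}\le e^{\lambda^2/(2m')}$ for $\lambda>0$, and likewise for $\Delta'$.

We pass to sampling without replacement as in Hoeffding (1963). Generate the pattern of ties of a sample with replacement, and fill its distinct values from a randomly ordered sample of size $m'$ without replacement. Given the unordered second sample, the first empirical measure has conditional mean equal to the second. By Jensen's inequality, the upper bounds on $\E\Delta$ and $\E e^{\lambda\Delta}$ carry over, as do those for $\Delta'$. Chernoff's bound finishes the proof. \qed

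\subsection{Proof of Lemma \ref{lem:stab}}

If $\delta=0$, the margins agree and we take $\pi'=\pi$. Let $\delta>0$.

\emph{Step 1: a large gain requires many intermediate tables.} Define
\[
I(a,b)=\{x:a\preceq x,\ x\ne a,\ x\le b\}.
\]
We claim that every admissible $\omega$ with tables $(a,b)$ satisfies
\begin{equation}\label{eq:kappa}
\widetilde g(\omega):=(g_t(\omega)-s)_+\le\kappa|I(a,b)|,
\end{equation}
where $(s,\kappa)$ is $(0,1)$, $(s,6K^3/s^2)$, or $(s,n2^{-s})$ in the three cases of \eqref{eq:B}. We may assume that $g=g_t(\omega)>s$. Then $\omega$ has a complier, and at least $g$ members have an outcome that rises.

Starting from $a$, raise the receipt of one complier, and then raise these outcomes one at a time. This produces at least $g$ distinct tables in $I(a,b)$, which proves the first case. If labels are distinct, any subset of these outcomes may be raised. This gives $|I(a,b)|\ge2^g$ and proves the third case. In the second case, some label has $g'\ge g/K$ members who move from $00$ to $11$. Put one of them in state $11$ and the others in arbitrary states. This gives $|I(a,b)|\ge\binom{g'+2}3\ge g^3/(6K^3)$, which proves \eqref{eq:kappa}.

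\emph{Step 2: moving most of the mass.} An upper set for $\preceq$ meets each chain in an upper segment. Hence $\pi_z$ and $\widetilde\pi_z$ differ by at most $\delta$ on upper sets and on lower sets. Integrating over level sets, the means of a monotone function with values in $[0,H]$ differ by at most $H\delta$. In particular, $|\E_\pi h_t-\E_{\widetilde\pi}h_t|\le2n\delta$.

Draw $\omega\sim\pi$, with tables $(a,b)$. By the max-flow min-cut theorem, the smallest value of $P(b\not\preceq b')$ over couplings with $b'\sim\widetilde\pi_1$ is the maximum of $\pi_1(U)-\widetilde\pi_1(U)$ over upper sets $U$ (Strassen, 1965). Using this fact and its analogue for lower sets, we can adjoin $a'\sim\widetilde\pi_0$ and $b'\sim\widetilde\pi_1$ with
\[
P(a'\not\preceq a)\le\delta,\qquad P(b\not\preceq b')\le\delta.
\]
Let the rank $\rk(a)\in[0,2n]$ be the total of $d+y$ over the members. It is monotone, so
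\[
\E\big[\{\rk(b')-\rk(b)\}1(b\preceq b')\big]\le4n\delta,\qquad
\E\big[\{\rk(a)-\rk(a')\}1(a'\preceq a)\big]\le4n\delta.
\]
When both comparisons hold, compose an admissible configuration from $a'$ to $a$, then $\omega$, then an admissible configuration from $b$ to $b'$. The result $\omega'$ is admissible, because if it has no complier then none of the three steps changes a state. A member's contribution to the gain changes by at most its total change of $d+y$ in the two outer steps. Therefore
\[
|\widetilde g(\omega')-\widetilde g(\omega)|\le\rk(a)-\rk(a')+\rk(b')-\rk(b).
\]
Let $\sigma$ be the law of $\omega'$ restricted to this event. It has mass at least $1-2\delta$, its margins are dominated by those of $\widetilde\pi$, and
\[
\Big|\int\widetilde g\,d\sigma-\E_\pi\widetilde g\Big|\le8n\delta+2n\delta=10n\delta.
\]

\emph{Step 3: completing the coupling.} View $\sigma$ as a flow from control tables to treated tables. Admissible configurations are edges of infinite capacity, and the supplies and demands are $\widetilde\pi_0$ and $\widetilde\pi_1$. The flow $\widetilde\pi$ has value one. Augmenting along paths with the fewest edges reaches a maximum flow in finitely many steps (Edmonds and Karp, 1972). We thus obtain a flow $\pi'$ of value one after augmenting by at most $2\delta$ in total.

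Consider one such path $a_0,b_1,a_1,\ldots,a_{l-1},b_l$. It adds mass to the pairs $(a_i,b_{i+1})$ and removes mass from the pairs $(a_i,b_i)$. Since it is shortest, $a_i\not\preceq b_{i'}$ whenever $i'\ge i+2$.

If $x\in I(a,b)\cap I(a'',b'')$, then $a\le x\le b''$ and $x$ has more members with $d=1$ than $a$. Hence $a\preceq b''$. It follows that the sets $I(a_i,b_{i+1})$ are disjoint, and that each table lies in at most two of the sets $I(a_i,b_i)$. All these tables have one composition. By \eqref{eq:kappa}, the path adds at most $\kappa S$ to the integral of $\widetilde g$, and removes at most $2\kappa S$, per unit of flow.

The total change in Step 3 is therefore at most $4\kappa S\delta$. Since $0\le g_t-\widetilde g\le s$,
\[
|\E_\pi g_t-\E_{\pi'}g_t|+|\E_\pi h_t-\E_{\pi'}h_t|\le s+12n\delta+4\kappa S\delta.
\]
Insert the three choices of $(s,\kappa)$, with $s=4K(S\delta)^{1/3}$ in the second. \qed

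\subsection{Proof of Lemma \ref{lem:lower}}

We construct two random populations with nearly the same data distribution. In the first, the margins force the use of the rungs. The second uses the links.

\emph{Step 1: two priors.} By Lemma 1 of Cai and Low (2011) and Bernstein's estimate quoted there, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ and
\[
e_k:=\int|\theta|\,d\nu_0-\int|\theta|\,d\nu_1\ge c/k.
\]
Put $\eta=10\delta/e_k$ and $\xi=J\eta^2/V$. Choose $c_0\le1/20$ small enough that $\eta\le1$ and $\xi\le V^{-2/k}/400$.

Let $\bot$, $\top$, and $b^\circ$ be the tables in which all members have state $00$, $11$, and $10$, respectively. Every ladder or reservoir table $x$ satisfies $\bot\preceq x\preceq\top$ and $x\not\preceq b^\circ$. Name the reservoir tables $u_w^\pm$, $1\le w\le V$. Under prior $v\in\{0,1\}$, draw $\theta_1,\ldots,\theta_V$ independently from $\nu_v$, and set
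\[
\beta=\frac1{10V},\qquad\beta(u_w^\pm)=(1\pm\eta\theta_w)\beta,\qquad T_v=\beta\eta\sum_w|\theta_w|+v\delta.
\]
The choice of $\eta$ gives $\E T_0=\E T_1=:\overline T$. Define a probability distribution on pairs of tables as follows, where $u$ ranges over the reservoir.
\[
\begin{array}{l|l}
\text{Pair}&\text{Mass of each pair}\\\hline
(u,u)&\min\{\beta(u),\beta\}\\
(u,\top)&(\beta(u)-\beta)_+\\
(\bot,u)&(\beta-\beta(u))_+\\
\text{if }v=0:\text{ the rungs}&\delta\\
\text{if }v=1:\text{ the links, }(\bot,b_1),\ (a_L,\top)&\delta\\
(\bot,b^\circ),\ (\top,\top)&1/5\\
(\bot,\bot)&2/5-L\delta-T_v
\end{array}
\]
The last mass is at least $1/5$. Draw $J$ pairs independently from this distribution. Realize each by a configuration with gain $G_t$, and put members with the same label in random order. The observed data then carry no information beyond the observed tables.

\emph{Step 2: under prior 0, $\UB_t=\tau_t$.} Let $U_+=\{u:\beta(u)>\beta\}$, and let $U_-$ be the rest of the reservoir. Consider any feasible coupling of the realized margins $\mu_0,\mu_1$.

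Treated tables in $\{\bot,b^\circ\}\cup U_-$ can be paired only with control tables in $\{\bot\}\cup U_-$. The two sets have equal realized mass, so they exhaust each other. Each control table $u\in U_-$ must then be paired with $u$, and $\bot$ supplies the remainder. Similarly, control tables in $U_+\cup\{\top\}$ exhaust the treated tables in $U_+\cup\{\top\}$, and their pairing is forced.

Only the ladder remains, and $\mu_0(a_i)=\mu_1(b_i)$ for each $i$. By \eqref{eq:ladder}, $a_L$ exhausts $b_L$, then $a_{L-1}$ exhausts $b_{L-1}$, and so on. The coupling of tables is thus unique. Every pair has its largest gain, so $\UB_t=\tau_t$.

\emph{Step 3: the effects are separated.} Let $\overline g_v$ be the prior mean of the gain of a cluster. The expected masses of the pairs $(u,\top)$ and $(\bot,u)$ are smaller under prior 1, by $2\delta$ in total. Pairs of equal tables have no gain. Hence
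\[
\overline g_1-\overline g_0\ge\delta(\Gamma-2n)\ge2n\Lambda.
\]
The expected margins agree under the two priors, so $h_t$ has a common prior mean $\overline h_t$. The last two rows of the table give $\overline h_t\in[n/5,n]$ for each type.

Each $\theta_w$ contributes an independent term, of absolute value at most $n\eta/(5V)$, to the conditional mean of $g_t$ or $h_t$. So the population averages of $g_t,h_\NT,h_\AT,h_\CO$ each have variance at most $n^2/J+n^2\eta^2/V\le2n^2/J$. By Chebyshev's inequality, all four are within $13n/\sqrt J$ of their means with probability at least $0.95$. Call such a population \emph{good}.

Since $\Gamma\le nL$, we have $260/\sqrt J\le\Lambda\le1$. Good populations therefore belong to $\mathcal P$. By \eqref{eq:ratio}, they satisfy $|\tau_t-\overline g_v/\overline h_t|\le130/\sqrt J\le\Lambda/2$. With $\tau^\circ=\overline g_0/\overline h_t+\Lambda/2$, good populations satisfy
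\begin{equation}\label{eq:sep}
\UB_t\le\tau^\circ\ \text{ under prior 0},\qquad\UB_t\ge\tau_t\ge\tau^\circ+\Lambda\ \text{ under prior 1}.
\end{equation}

\emph{Step 4: the data distributions are close.} Given $\theta$ and the assignment, the two arms are independent samples from the two margins of the distribution in Step 1.

The treated margin depends on $(v,\theta)$ only through the masses $1/5+T_v$ at $\top$ and $2/5-L\delta-T_v$ at $\bot$. Replace $T_v$ by $\overline T$. The chi-square divergence per draw is at most $10(T_v-\overline T)^2$, and ${\rm Var}(T_v)\le\eta^2/(100V)$. By Pinsker's and Jensen's inequalities, the replacement changes the data distribution by at most $\sqrt{\xi/20}$ in total variation under each prior. Afterwards the treated sample does not depend on $(v,\theta)$.

The control margin has mass $\beta(u)$ at $u$, $\delta$ at each $a_i$, $1/5$ at $\top$, and $3/5-L\delta$ at $\bot$. Change the law of one $\theta_w$ at a time from $\nu_0$ to $\nu_1$, conditioning on the other coordinates. Let $Q$ be the control margin with $\theta_w=0$. Let $f=\pm\eta$ at $u_w^\pm$ and $f=0$ elsewhere, so that $\E_Qf=0$ and $\E_Qf^2=\eta^2/(5V)$. The control sample $X_1,\ldots,X_{J-m}$ has density
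\[
\prod_j\{1+\theta_wf(X_j)\}=\sum_l\theta_w^lH_l
\]
with respect to $Q^{J-m}$. Here $H_l$ is the $l$th elementary symmetric polynomial in the $f(X_j)$. The $H_l$ are orthogonal, and $\E H_l^2\le\xi^l$. The moments of $\nu_0$ and $\nu_1$ agree up to order $k$ and always differ by at most 2. One change therefore costs at most $(\sum_{l>k}\xi^l)^{1/2}\le(2\xi^{k+1})^{1/2}$ in total variation. Since $V\xi^{k/2}\le1$, all $V$ changes cost at most $\sqrt{2\xi}$.

The two data distributions are thus within $2\sqrt{\xi/20}+\sqrt{2\xi}\le2\sqrt\xi\le0.1$ in total variation.

\emph{Step 5: conclusion.} Let $P_v$ denote probability under prior $v$. For any estimator of $\UB_t$, let $A$ be the event that it is at least $\tau^\circ+\Lambda/2$. Then $P_0(A,\text{good})+P_1(A^c,\text{good})\ge0.8$. By \eqref{eq:sep}, in some population in $\mathcal P$ the error is at least $\Lambda/2$ with probability at least $0.4$. So $\Risk_t\ge\Lambda/5$.

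An interval with coverage $0.7$ has upper end at least $\tau^\circ+\Lambda$ with $P_1$-probability at least $0.65$. Under $P_0$, this happens in a good population with probability at least $0.65-0.1-0.05=1/2$. Now apply \eqref{eq:sep}. \qed

\subsection{Proof of Lemma \ref{lem:fixedK}}

\emph{Step 1: coordinates.} Within one label, let $n_{dy}$ count the members in state $dy$, and put
\[
F=(F_1,F_2,F_3,F_4)=(n_{11},\ n_{11}+n_{01},\ n_{11}+n_{10},\ n_{11}+n_{01}+n_{10}).
\]
These are the counts in the nontrivial upper sets of states. By Hall's theorem, tables of one composition satisfy $a\le b$ exactly when $F(a)\le F(b)$ in each label. Write $\partial F=F(b)-F(a)$. In a monotone configuration, the gains within one label satisfy
\begin{equation}\label{eq:gains}
\partial F_2-\partial F_1\le g_\NT\le\min(\partial F_2,\partial F_4),\qquad g_\CO\le\min(\partial F_1,\partial F_4).
\end{equation}
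For $z\in\{0,\ldots,q\}^3$, let $\phi_q(z)$ be the one-label table on $3q$ members with $(n_{11},n_{10},n_{01})=z$. Then
\begin{equation}\label{eq:lex}
z\le z'\ \Longrightarrow\ \phi_q(z)\le\phi_q(z')\ \Longrightarrow\ z\le_{\rm lex}z',
\end{equation}
where $\le_{\rm lex}$ is the lexicographic order.

\emph{Step 2: a ladder in a grid.} Let $q_1,\ldots,q_d$ be positive even integers. We claim that $\prod_p\{0,\ldots,q_p\}$ contains a sequence of $L\ge\prod_p(q_p/2)$ pairs $(z_i,z_i')$ with
\begin{equation}\label{eq:grid}
z_i\le z_i',\qquad z_i\le z_{i+1}',\qquad z_{i'}'<_{\rm lex}z_i\ \ (i'<i).
\end{equation}
Moreover, $z_i$ and $z_i'$ have the same first coordinate, and $z_i\ne z_i'$ for at most $L/q_d$ indices.

For $d=1$, take $z_i=z_i'=i-1$. For $d>1$, let the first coordinate $v$ run from $0$ to $q_1$. For even $v$, insert the sequence for the other coordinates, prefixed by $v$. For odd $v$, insert the single pair $((v,0,\ldots,0),(v,q_2,\ldots,q_d))$. The length bound and \eqref{eq:grid} follow by induction. Each unequal pair is immediately preceded by a copy of the one-dimensional sequence, which gives the last claim.

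\emph{Step 3: completing a ladder, and the reservoir.} Put $\nu=n/K$ and $q=2\lfloor\nu/(400K)\rfloor\asymp n$. Steps 4 and 5 give tables on a subset of the members that satisfy \eqref{eq:ladder} with $\le$ in place of $\preceq$. We complete them as follows.

Duplicate every member. Add one member of label 1 whose state is $00$ in each $a_i$ and $10$ in each $b_i$. Rungs and links now hold for $\preceq$. An inequality in $F$ that failed before still fails, by at least $2-1$. So far we will have used at most $57Kq\le0.3\nu$ members of each label.

Next add $\lfloor\nu/2\rfloor+1$ members of label 1 in state $10$, and one in state $11$. Put all remaining members in state $00$. These additions are the same in all ladder tables, so they do not affect $\partial F$.

For the reservoir, use an arbitrary table $\phi_q(z)$ in each label. Add $\lfloor\nu/2\rfloor+1$ members of label 1 in state $01$ and one in state $11$, and fill with $00$. In label 1, these tables have larger $F_2$ and smaller $F_3$ than every ladder table, so they are incomparable with the ladder. At least $(q+1)^{3K}/(2n+1)$ of them have the same rank, and these are pairwise incomparable. A subset gives $V\asymp n^{3K-1}$.

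\emph{Step 4: never-takers.} Let $R=10Kq$ and $F^\circ=(2q,4q,4q,6q)$. For $x,y\in\{0,\ldots,q\}$, define four tables on $8q+2R$ members of label 1 by their values of $F$:
\begin{align*}
a^{\rm odd}(x,y)&=F^\circ+(x,\ R+y,\ 2x-y,\ R+x),\\
b^{\rm odd}(x,y)&=F^\circ+(x,\ R+y,\ R+y,\ 2R+2y-x),\\
a^{\rm even}(x,y)&=F^\circ+(x,\ 2x-y,\ R+y,\ R+x),\\
b^{\rm even}(x,y)&=F^\circ+(R+2y-x,\ R+y,\ R+y,\ R+x).
\end{align*}
Each has $F_1+F_4=F_2+F_3$ and nonnegative counts. For any two parities, $a(x,y)\le b(x',y')$ holds exactly when $x\le x'$ and $y\le y'$. Indeed, two coordinates of $F$ give these two inequalities, and the other two hold because $R\ge2q$.

Take the sequence of Step 2 with $d=3K-1$ and all $q_p=q$. Form $a_i$ from $z_i$ and $b_i$ from $z_i'$ as follows. The first two coordinates determine label 1 through the tables above, with the parity of $i$. Each later triple determines another label through $\phi_q$. By \eqref{eq:lex} and \eqref{eq:grid}, this is a ladder for $\le$ with $L\ge(q/2)^{3K-1}$. Complete it by Step 3.

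In label 1, odd rungs have $\partial F_2\le2q$ and even rungs have $\partial F_4\le2q+1$. Every other label has $\partial F_2\le4q$. By \eqref{eq:gains}, each rung has gain at most $4Kq$. A link from an even to an odd index has $\partial F_2-\partial F_1\ge2(R-2q)$ in label 1, and there are at least $L/3$ such links. Hence
\[
\Gamma\ge L\{2(R-2q)/3-4Kq\}\ge qL,
\]
which exceeds $4n$ for large $n$. This proves (a).

\emph{Step 5: compliers.} Let $6(1+n/q)\le s\le q/12$ and $q'=2\lfloor q/(2s)\rfloor\ge12$. Use Step 2 with $d=3K$, $q_1=q_2=q_3=q'$, and all other $q_p=q$. Then $L\ge cn^{3K}/s^3$. Encode the first triple in label 1 by $2s$ copies of $\phi_{q'}$, and the other triples by $\phi_q$. Add $s$ members of label 1 whose states in $(a_i,b_i)$ are $(00,01)$ for odd $i$ and $(01,11)$ for even $i$.

These $s$ members satisfy all rung and link inequalities. They cannot repair a failed inequality between the copies of $\phi_{q'}$, which fails by at least $2s$. So we again have a ladder for $\le$. Complete it by Step 3.

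A link from an odd to an even index allows $2s$ members to move from $00$ to $11$, and there are at least $L/3$ such links. By \eqref{eq:gains}, a rung with $z_i=z_i'$ has gain at most 1. If $K=1$, there are at most $L/q'$ other rungs. Each has gain at most $\partial F_1\le2s$, because the first coordinates agree. If $K\ge2$, there are at most $L/q$ other rungs, each with gain at most $n$. In either case,
\[
\Gamma\ge L\{2s/3-1-2s/q'-n/q\}\ge sL/3.
\]
Finally, $\Gamma\ge cn^{3K}/s^2\ge4n$ when $s/n$ is below a small constant. This proves (b). \qed

\subsection{Proof of Lemma \ref{lem:labelled}}

With distinct labels, tables are vectors of states, and gains add over members. Reserve four members. Two have the states $00$ and $11$ throughout. The third has state $10$ in the ladder and $01$ in the reservoir, which makes the two incomparable. The fourth has state $00$ in each $a_i$ and $10$ in each $b_i$, so it suffices to check \eqref{eq:ladder} for $\le$.

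Another $h$ members produce the gain. For $t=\NT$, their states on odd and even rungs are $(00,11)$ and $(01,01)$. For $t=\CO$, they are $(00,01)$ and $(01,11)$. These members satisfy all rung and link inequalities. They contribute no gain on rungs, and gain $h$ on each link from an odd to an even index. The other members form a counter that enforces the last condition in \eqref{eq:ladder}.

(a) Let $h=\lceil\epsilon n\rceil$. The counter has $2(n-h-4)$ bits. Let $d$ be the largest integer with $d+2\lceil\log_2d\rceil\le2(n-h-4)$, and set unused bits to zero. Then $2^d\ge c4^{(1-\epsilon)n}/n^2$. For $1\le p\le d$, let $f(p)$ be the $\lceil\log_2d\rceil$-bit expansion of $p-1$, followed by its complement. The strings $f(p)$ are pairwise incomparable.

Identify integers with their $d$-bit expansions. Let $p(x)$ be the position of the least significant zero of $x$, and let $\vee$ denote the bitwise maximum. For $x=0,\ldots,2^d-2$ in turn, use the two rungs
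\[
(x,f(p(x)))\to(x,1\cdots1),\qquad(x+1,f(p(x)))\to(x\vee(x+1),f(p(x))).
\]
The rung and link inequalities are immediate. Every control table after the first of these rungs has an integer part larger than $x$, so it is not below $(x,1\cdots1)$. Every control table after the second has the form $(y,f(p(y)))$ or $(y+1,f(p(y)))$ with $y>x$. If its integer part is at most $x\vee(x+1)$, then $y$ has a one in position $p(x)$. So $p(y)\ne p(x)$ and $f(p(y))\not\le f(p(x))$. This proves \eqref{eq:ladder}, with $L=2(2^d-1)$.

The first rung changes $\lceil\log_2d\rceil$ counter bits. The second changes as many bits as $x$ has trailing ones, and these numbers sum to at most $2^d$. Hence $\Gamma\ge L(h/2-C\log n)\ge\epsilon nL/3$ for large $n$.

For the reservoir, let all members except the first three vary freely, and keep the tables of the most common rank. There are at least $4^{n-3}/(2n)$ of them.

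(b) Let $h=n-5\ge n/6$ and $L=48$. Give the single counter member the state $(0,i/L)$ in both $a_i$ and $b_i$. Then \eqref{eq:ladder} holds, and $\Gamma\ge24h\ge4n$. In the reservoir, give this member the states $(0,w/(2V))$, $1\le w\le2V$, and put all unspecified members in state $00$. These tables are distinct and have the same receipts, so they are incomparable under $\preceq$. \qed

\section*{References}
\small
\begin{description}
\item Acerenza, S., J. Martinez-Iriarte, A. S\'anchez-Becerra, and P. E. Spini (2025). Sharp bounds for within-household encouragement designs with interference. arXiv:2503.14314.
\item Aliakbarpour, M., T. Gouleakis, J. Peebles, R. Rubinfeld, and A. Yodpinyanee (2019). Towards testing monotonicity of distributions over general posets. arXiv:1907.03182.
\item Ben-Michael, E. (2025). Partial identification via conditional linear programs: estimation and policy learning. arXiv:2506.12215.
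\item Bhandari, S., F. Li, and M. J. Daniels (2026). A Bayesian machine learning approach to direct and spillover effects in cluster-randomized trials with noncompliance. arXiv:2610.27425.
\item Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
\item Cowling, B. J. et al.\ (2009). Facemasks and hand hygiene to prevent influenza transmission in households: a cluster randomized trial. \emph{Annals of Internal Medicine} 151, 437--446.
\item Edmonds, J. and R. M. Karp (1972). Theoretical improvements in algorithmic efficiency for network flow problems. \emph{Journal of the ACM} 19, 248--264.
\item Grilli, L. and F. Mealli (2008). Nonparametric bounds on the causal effect of university studies on job opportunities using principal stratification. \emph{Journal of Educational and Behavioral Statistics} 33, 111--130.
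\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.
\item Ji, W., L. Lei, and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\item Jiao, J., Y. Han, and T. Weissman (2018). Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory} 64, 6672--6706.
\item Kang, H. and L. Keele (2018). Spillover effects in cluster randomized trials with noncompliance. arXiv:1808.06418.
\item Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
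\item Long, D. M. and M. G. Hudgens (2013). Sharpening bounds on principal effects with covariates. \emph{Biometrics} 69, 812--819.
\item Luo, L. and J. Yang (2026). From cone geometry to Monge structure: local defects and global regret in high-dimensional optimal transport. arXiv:2606.04695.
\item Nutz, M. and R. Wang (2022). The directional optimal transport. \emph{Annals of Applied Probability} 32, 1400--1420.
\item Park, C. and H. Kang (2023). Assumption-lean analysis of cluster randomized trials in infectious diseases for intent-to-treat effects and network effects. \emph{Journal of the American Statistical Association} 118, 1195--1206. Theorem numbers refer to arXiv:2012.13885.
\item Semenova, V., G. Khandamiryan, and Y. Korobka (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.
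\end{description}

\end{document}
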